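# A DIRECT PROOF OF MURTY'S THEOREM ON FEASIBLE BASES AND TRAVELLING SALESMAN TOURS

Claude

*Autonomous unpublished manuscript*

Take the assignment constraints for $N\ge 2$ cities, together with one equation setting the total cost equal to $\beta$. Assume that all costs are nonnegative and that every diagonal cost exceeds $\beta$. We prove that the feasible bases containing all the diagonal variables correspond exactly to the tours of cost at most $\beta$. Murty obtained this in 1972, for large diagonal costs, from results on the edges and hyperplane sections of the assignment polytope. Our proof consists of a count, a substitution and one equation in one unknown. It treats both implications together and uses no polyhedral theory.

## 1. Introduction

**1.1.** Let

$$Ax=b,\qquad x\ge 0 \tag{1}$$

be a system with $m$ equations. Choose $m$ of the variables and set the others to zero, so that a square system remains. The chosen variables form a *basis* if its matrix is nonsingular, or equivalently if it has exactly one solution. The basis is *feasible* if that solution is nonnegative.

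**1.2.** Murty [9] posed the problem of finding a feasible basis for (1) that contains a prescribed set of *special variables*, or deciding that there is none. His main theorem [9, Theorem 2.11 and Corollary 2.12] shows that the search for a travelling salesman tour within a given budget is a problem of this kind. The problem is now called *feasible basis extension*, and [4, Problem MP4] and [6, Problem 8] cite his paper for its NP-completeness. Hardness results for related problems appear in [2, 3, 10].

**1.3.** We give a short, self-contained proof of Murty's theorem and its converse, for the same system and under a weaker hypothesis. The whole proof is in 2.4. In 2.7 and 2.8 we compare it with the original proof and with the closest later argument known to us.

## 2. The travelling salesman problem as a basis problem

**2.1.** Let $N\ge2$ and let $C=(C_{ij})$ be a real $N\times N$ cost matrix. A pair $(i,j)$ is a *cell*, and it is *diagonal* if $i=j$. An *assignment* is a set of cells with exactly one in each row and each column. It has the form

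$$t=\{(1,\pi(1)),\dots,(N,\pi(N))\} \tag{2}$$

for a permutation $\pi$, and its cost is $z(t)=\sum_i C_{i,\pi(i)}$. It is a *tour* if $\pi$ is a single cycle through all $N$ cities.

**2.2.** For a real number $\beta$, Murty's system in the variables $X=(x_{ij})$ is

$$\sum_{j=1}^N x_{ij}=1\quad(i=1,\dots,N),\qquad \sum_{i=1}^N x_{ij}=1\quad(j=1,\dots,N), \tag{3}$$

$$\sum_{i=1}^N\sum_{j=1}^N C_{ij}x_{ij}=\beta, \tag{4}$$

$$x_{ij}\ge0\quad\text{for all } i,j. \tag{5}$$

The row equations and the column equations in (3) have the same sum, so any one equation of (3) follows from the others. We therefore regard (3), (4) as a system of $m=2N$ equations, and a basis has $2N$ variables, as in [9].

**2.3.** We assume that

$$C_{ij}\ge0\ \text{ for all } i,j,\qquad C_{ii}>\beta\ \text{ for all } i. \tag{6}$$

In particular, the number $d=C_{11}+\dots+C_{NN}$ exceeds $\beta$.

This covers the setting of [9, 2.6 and 2.10]. There the costs are nonnegative, $\beta$ is below the cost of some tour, and the diagonal costs have a common value above the cost of every tour.

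**2.4. Theorem.** *Assume (6), and let $t$ be a set of $N$ nondiagonal cells. Then*

$$B=\{x_{11},\dots,x_{NN}\}\cup\{x_{ij}:(i,j)\in t\}$$

*is a feasible basis for (3)–(5) if and only if $t$ is a tour and $z(t)\le\beta$.*

*Proof.* Set all variables outside $B$ to zero.

(i) Suppose $B$ is a feasible basis. In its solution no $x_{ii}$ equals $1$, since the left side of (4) would then be at least $C_{ii}>\beta$. Hence, by (3), every row and every column contains a cell of $t$. As $t$ has only $N$ cells, it is an assignment. A tour is also an assignment, so for both implications we may take $t$ in the form (2).

(ii) Write $y_i=x_{i,\pi(i)}$. The equations of row $i$ and column $\pi(i)$ are

$$x_{ii}+y_i=1,\qquad x_{\pi(i),\pi(i)}+y_i=1.$$

Thus (3) is equivalent to

$$x_{ii}=1-y_i,\qquad y_{\pi(i)}=y_i\qquad(i=1,\dots,N).$$

This leaves one free unknown for each cycle of $\pi$, namely the common value of the $y_i$ on that cycle. Only equation (4) remains, and one linear equation in two or more unknowns never has exactly one solution. So $B$ can be a basis only if $t$ is a tour.

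(iii) Let $t$ be a tour, and let $\lambda$ be the common value of all the $y_i$. Then (4) and (5) become

$$(1-\lambda)\,d+\lambda\,z(t)=\beta,\qquad 0\le\lambda\le1. \tag{7}$$

Recall that $d>\beta$. If also $z(t)>\beta$, then (7) is impossible. If $z(t)\le\beta$, the equation has the unique solution $\lambda=(d-\beta)/(d-z(t))$. This lies in $(0,1]$, so $B$ is a feasible basis. ∎

**2.5. Corollary.** *Assume (6), and take $x_{11},\dots,x_{NN}$ as the special variables. Then (3)–(5) has a feasible basis containing them if and only if some tour costs at most $\beta$. Deleting the special variables gives a one-to-one correspondence between these bases and these tours.*

*Proof.* Such a basis has $2N$ variables, so exactly $N$ of them are nondiagonal. Apply 2.4. ∎

Any travelling salesman instance can be made to satisfy (6). First make the costs nonnegative by adding a constant $K$ to each of them, and add $NK$ to $\beta$. Then choose the diagonal costs, which no tour uses, larger than $\beta$ and than the sum of all nondiagonal costs.

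The resulting system also meets the two rank conditions in Murty's formulation of the problem in 1.2. The special columns are independent, because $x_{ii}$ is the only special variable in the equation of row $i$. The system has rank $2N$, because any tour has $z(t)<d$, so that the equation in (7) has exactly one solution and the tour gives a basis.

**2.6.** The strict inequality in (6) cannot be replaced by $C_{ii}\ge\beta$. Take $N=3$ and $\beta=1$. Let the diagonal costs be $1$, let $C_{12}=C_{21}=0$, and let the other costs be $2$. For $t=\{(1,2),(2,1),(1,3)\}$, the equations (3) give

$$x_{33}=1,\qquad x_{13}=0,\qquad x_{12}=x_{21}=\lambda,\qquad x_{11}=x_{22}=1-\lambda,$$

and (4) gives $\lambda=1$. So $B$ is a feasible basis, although $t$ is not a tour and both tours cost $4$.

**2.7. Comparison with the original proof.** The argument in [9] rests on four results proved elsewhere:

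- (a) the vertices of the polytope defined by (3), (5) are the permutation matrices;
- (b) an assignment is a tour exactly when its columns in (3), together with the diagonal ones, have rank $2N-1$ [7];
- (c) the vertices adjacent to the identity matrix are the permutations with exactly one nontrivial cycle [5, 7];
- (d) the vertices of a hyperplane section of a polytope arise from the vertices and edges of that polytope [8].

The proof in 2.4 invokes none of these. The system is Murty's, and so is the idea that a large diagonal cost forbids a unit diagonal entry. He applies that idea to the two ends of an edge, which (a) and (d) must first supply. Step (i) applies it to the basic solution itself, and a count then shows that $t$ is an assignment. After that, every equation in (3) has just two terms, and the substitution in (ii) does the work of (b) and (c).

**2.8. Comparison with the negative cycles polyhedron.** The closest later argument we know is due to Boros, Elbassioni, Gurvich and Tiwary [1, Theorem 1]. They show that the vertices of the polyhedron of nonnegative circulations of total weight $-1$ are the suitably scaled negative cycles. Their result is not stated for Murty's system. However, eliminating the $x_{ii}$ from (3)–(5) gives such a polyhedron, up to scale, with arc weights $C_{ij}-C_{ii}$ and an added capacity constraint at each city.

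Two observations used in (ii) and (iii) also occur in their proof: one equation cannot fix the flows on two cycles, and on a single cycle the flow is constant and determined by its weight. Since they treat arbitrary supports, they use a decomposition into strongly connected components, two perturbation arguments, and a separate count of independent tight constraints for the converse. To deduce 2.4 from their theorem, one must still handle the capacities and pass between vertices and bases. The count in (i) makes these steps unnecessary, because it shows at the outset that the cycles are disjoint and cover all the cities.
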